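# ON THE INVERSE FUNCTION THEOREM AND A NEWTON-LIKE METHOD UNDER HEMICONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove local and global inverse function theorems in real Banach spaces for operators whose Gateaux derivative is locally bounded, has inverses bounded by a constant $\beta$, and is norm continuous along lines. If the derivative is only strongly continuous along lines, it suffices that $\limsup_{t\downarrow0}\|F'(x+th)-F'(x)\|<2/\beta$ for all $x$ and $h$. The constant $2$ is optimal. The proof rests on a removability theorem that needs the same bounds but no continuity of the derivative: the set where local injectivity fails is either empty or cannot be covered by countably many Lipschitz hypersurfaces. We deduce a semilocal existence and uniqueness theorem for $F(x)+G(x)=0$, where $G$ has Lipschitz constant less than $1/\beta$. In separable spaces a damped Newton-like method converges to a solution.

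*2020 Mathematics Subject Classification.* 47J07, 65J15, 46G05, 49M15.

*Key words and phrases.* Gateaux derivative, hemicontinuity, Hadamard's theorem, Newton-like method, semilocal convergence.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $D\subseteq X$ be open. We consider the equation

$$F(x)+G(x)=0, \tag{1.1}$$

where $F:D\to Y$ is Gateaux differentiable and $G:D\to Y$ is Lipschitz, together with the Newton-like method (NLM)

$$x_{n+1}=x_n-s_nF'(z_n)^{-1}\bigl(F(x_n)+G(x_n)\bigr),\qquad n\ge0. \tag{1.2}$$

Special cases:

1. If $G=0$, $z_n=x_n$ and $s_n=1$, this is Newton's method.
2. If $z_n=x_0$ and $s_n=1$, it is the chord method.
3. If $s_n=1$ and the $z_n$ are arbitrary, it is the method of Argyros and Ren [2, Theorem 3.3].

The aim of [2] is a semilocal theory in which $F'$ is only hemicontinuous, that is, norm continuous along lines. However, the theorems there also require the oscillation of $F'$ over a whole ball to be small. This makes $F$ a small Lipschitz perturbation of an isomorphism, and uniqueness comes from that smallness. The basic question remains: if $F'$ is hemicontinuous and uniformly invertible, is $F$ invertible?

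For continuously Fréchet differentiable operators the answer is the theorem of Hadamard and Lévy; see [12], [15]. In finite dimensions, differentiability with invertible derivative at every point suffices for local invertibility [4], [16], but that statement fails in infinite dimensions [16]. Nonsmooth inverse function theorems such as [5], [11] require a whole convex set of operators attached to each point to be invertible. Another substitute for continuous differentiability is studied in [13].

For Gateaux derivatives, Ekeland [7] proved that a uniform bound on right inverses gives local surjectivity. Ekeland and Séré [8] obtained a continuous right inverse under a further condition on the derivative at nearby points. Neither result gives injectivity. Hamamdjiev and Zlateva [10] prove Hadamard's theorem for certain operators for which $F'(x)u$ is jointly continuous in $(x,u)$. They also show that joint continuity and invertibility of the derivative at a point do not give local injectivity.

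We answer the question affirmatively when $F'$ is locally bounded (Theorem 2.2). Neither Fréchet differentiability nor joint continuity is assumed. In fact, norm continuity along lines can be replaced by strong continuity along lines together with condition (H) below, which forbids $F'$ to reverse a vector instantaneously along a line. This admits nowhere Fréchet differentiable operators, and it yields the optimal constant $2$ in the abstract. The main step is the removability result, Theorem 2.3. Section 3 treats (1.1) and (1.2), and Section 4 gives examples and tests the hypotheses.

## 2. Invertibility under hemicontinuity

We write $U(x,r)$ for the open ball with center $x$ and radius $r\le\infty$. For $T\in L(X,Y)$ put $\nu(T)=\inf_{\|u\|=1}\|Tu\|$. Our basic assumption is:

**(A)** $F$ is Gateaux differentiable on $D$, $F'$ is locally bounded, and each $F'(x)$ is bijective with $\|F'(x)^{-1}\|\le\beta$.

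Under (A), $F$ is locally Lipschitz. Hence $(F(x+tu)-F(x))/t\to F'(x)u$ uniformly for $u$ in compact sets.

**Definition 2.1.** The derivative $F'$ is *norm hemicontinuous* if $\|F'(x+th)-F'(x)\|\to0$ as $t\to0$, for all $x\in D$ and $h\in X$. It is *strongly hemicontinuous* if $F'(x+th)u\to F'(x)u$ for all such $x,h$ and all $u\in X$.

The first notion is the one verified in [2, Lemma 3.1]. It implies the second, and under (A) it also implies:

**(H)** For all $x\in D$ and $h\in X$,
$$\liminf_{t\downarrow0}\ \min_{0\le s\le1}\nu\bigl((1-s)F'(x)+sF'(x+th)\bigr)>0.$$

No uniformity in $x$ or $h$ is required in (H).

**Theorem 2.2.** *Assume (A) and (H), and let $F'$ be strongly hemicontinuous. Then $F$ is a local homeomorphism. Moreover:*

(a) *If $U(x_0,r)\subseteq D$, there is a $\beta$-Lipschitz, Gateaux differentiable map $g:U(F(x_0),r/\beta)\to U(x_0,r)$ with*
$$F(g(y))=y,\qquad g(F(x_0))=x_0,\qquad g'(y)=F'(g(y))^{-1}.$$
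*If $\|F'\|\le L$ on $U(x_0,r)$, then $g(F(x))=x$ on $U(x_0,r/(\beta L))$.*

(b) *If $D=X$, then $F$ is a homeomorphism of $X$ onto $Y$ with a $\beta$-Lipschitz inverse.*

*In particular, these conclusions hold whenever (A) holds and $F'$ is norm hemicontinuous.*

A point is *regular* if $F$ is injective in a neighborhood of it. The remaining points form the *branch set* $B$, which is closed in $D$. A *Lipschitz hypersurface* is a set $\{z+\varphi(z)e:z\in Z\}$, where $Z$ is a closed hyperplane, $e\notin Z$, and $\varphi:Z\to\mathbb R$ is Lipschitz.

**Theorem 2.3.** *Assume (A). If $B$ is contained in a countable union of Lipschitz hypersurfaces, then $B$ is empty.*

We first collect some standard facts on lifting; compare [12]. A *branch* is a continuous right inverse of $F$, defined on an open set and taking only regular values.

**Lemma 2.4.** *Assume (A).*

(i) *If $U(x,r)\subseteq D$, then $F(U(x,r))\supseteq U(F(x),r/\beta)$.*

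(ii) *Every regular point has a neighborhood on which $\|x'-x''\|\le\beta\|F(x')-F(x'')\|$.*

(iii) *Let $p,\tilde p$ be continuous maps from a connected space into $D$, with $F\circ p=F\circ\tilde p$. If $p$ takes only regular values and $p=\tilde p$ at one point, then $p=\tilde p$ everywhere.*

(iv) *If $U(x,r)$ consists of regular points, there is a $\beta$-Lipschitz branch $U(F(x),r/\beta)\to U(x,r)$ sending $F(x)$ to $x$.*

*Proof.* Part (i) is [7, Theorem 2].

For (ii), let $F$ be injective on $U(x,r)$ and let $x',x''\in U(x,r/3)$. If the inequality failed, (i) would give a preimage of $F(x'')$ in $U(x',\|x'-x''\|)\subseteq U(x,r)$. This contradicts injectivity.

In (iii), the set where $p=\tilde p$ is closed by continuity and open by local injectivity.

By (i) and (ii), $F$ is a local homeomorphism on $D\setminus B$, with $\beta$-Lipschitz local inverses. Hence a segment in $Y$ can be lifted from a regular point until the lift converges to a point of $B$ or $\partial D$. The lift is at most $\beta$ times as long as the segment. If an entire segment has a lift in $D\setminus B$, cover that lift by finitely many neighborhoods as in (ii). It follows that nearby segments have such lifts from nearby initial points, with continuous dependence. Lifting the radii of $U(F(x),r/\beta)$ now gives (iv). $\square$

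*Proof of Theorem 2.3.* Suppose that $B\neq\emptyset$. We construct inverse branches above and below a portion of $F(B)$, show that they fit together, and show that they invert $F$.

**Localization.** By Baire's theorem we may replace $D$ by a ball on which $F$ is Lipschitz and in which $B$ is nonempty and lies in one hypersurface. There are then a unit vector $e$ and $c\in(0,1)$ such that

$$U(b+te,c|t|)\cap B=\emptyset\qquad(b\in B,\ t\neq0). \tag{2.1}$$

Put $\kappa=c/(4\beta)$ and $q_t(b)=(F(b+te)-F(b))/t$. In a smaller ball meeting $B$, the sets
$$\{b\in B:\ \|q_t(b)-q_{t'}(b)\|\le\kappa/2\ \text{ for }0<|t|,|t'|\le1/j\},\qquad j\text{ large},$$
are relatively closed and cover $B$. Apply Baire's theorem again, and translate so that $0\in B$ and $F(0)=0$. We obtain $r,\tau>0$ such that $U(0,r+2\tau)\subseteq D$ and, with $v=q_\tau(0)$,

$$\|F(b+te)-F(b)-tv\|\le\kappa|t|\qquad(b\in B_0:=B\cap U(0,r),\ |t|\le\tau). \tag{2.2}$$

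In particular, $\|F'(b)e-v\|\le\kappa$ and $\|v\|\ge1/\beta-\kappa>3\kappa$. We may decrease $r$ freely.

**Branches over cones.** Let
$$K=\bigcup_{t>0}U(tv,2\kappa t),\qquad V=U(0,\kappa\tau/2),\qquad K_b^\pm=(F(b)\pm K)\cap V,$$
and assume $F(U(0,r))\subseteq V$. These sets are open and convex.

Fix $b\in B_0$ and $0<t<\tau$. By (2.1), (2.2) and Lemma 2.4(iv), there is a branch
$$g_{b,t}:W_t:=U(F(b)+tv,2\kappa t)\to U(b+te,ct)$$
sending $F(b+te)$ to $b+te$. If $t'$ is close to $t$, then $g_{b,t}$ and $g_{b,t'}$ agree at $F(b+t'e)$, and hence on $W_t\cap W_{t'}$.

For $y\in K_b^+$, the set of $t>0$ with $y\in W_t$ is an interval. It lies in $(0,\tau)$, since $y\in W_t$ implies $\kappa t<\|y-F(b)\|<\kappa\tau$. So the $g_{b,t}$ define a single branch $g_b^+$ on $K_b^+$. In the same way we obtain $g_b^-$ on $K_b^-$. By construction,

$$\|g_b^\pm(y)-b\|\le\frac2\kappa\|y-F(b)\|,\qquad g_b^\pm(F(b\pm te))=b\pm te\quad\text{for small }t>0. \tag{2.3}$$

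Fix $t_*>0$ with $U(t_*v,2\kappa t_*)\subseteq V$. If $r$ is small, then for every $b\in B_0$ the branches $g_b^+$ and $g_0^+$ agree at $F(b+t_*e)$, and $t_*v\in K_b^+$. Thus all the $g_b^+$ agree at $t_*v$. By convexity and Lemma 2.4(iii), they define one branch $g^+$ on $\Omega^+=\bigcup_{b\in B_0}K_b^+$. Likewise we obtain $g^-$ on $\Omega^-=\bigcup_{b\in B_0}K_b^-$.

By (2.3), $b=\lim_{t\downarrow0}g^\pm(F(b)\pm tv)$. Since branches are continuous and take regular values,

$$F\text{ is injective on }B_0,\qquad F(B_0)\cap(\Omega^+\cup\Omega^-)=\emptyset. \tag{2.4}$$

Call lines parallel to $v$ *vertical*. By (2.4), each vertical line contains at most one point of $F(B_0)$.

**Vertical lifts.** Write $Y=Z\oplus\mathbb Rv$, with $Z$ a closed hyperplane. Put $Z_0=Z\cap U(0,\kappa\rho)$. Here $\rho>0$ is so small that
$$Z_0+[-\rho,\rho]v\subseteq V,\qquad 2\rho(1+\beta\|v\|)<r/2.$$
For $z\in Z_0$ we have $z\pm\rho v\in K_0^\pm$ and $\|g^\pm(z\pm\rho v)\|\le2\rho$. Lift the segment $z+[-\rho,\rho]v$ downward from $g^+(z+\rho v)$, and upward from $g^-(z-\rho v)$. Denote these lifts by $\gamma^+$ and $\gamma^-$, as functions of the point of the segment. As long as they exist, they remain in $U(0,r/2)$.

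If a point of the segment belongs to $K_b^+$, so does the part of the segment above it. The same holds for $K_b^-$ and the part below. Therefore

$$\gamma^\pm=g^\pm\quad\text{on }\Omega^\pm\cap(Z_0+[-\rho,\rho]v). \tag{2.5}$$

Let $\Sigma$ be the set of $z\in Z_0$ whose vertical line meets $F(B_0)$. Note that $0\in\Sigma$.

If $z\in\Sigma$, then $F(b)=z+s_0v$ for a unique $b\in B_0$. By (2.4), $2\kappa|s_0|\le\|z\|$, so $|s_0|<\rho/2$. By (2.3) and (2.5), both lifts end at $b$.

If $z\notin\Sigma$, neither lift can reach $B$, so both exist on the entire segment. It follows that $Z_0\setminus\Sigma$ is open in $Z$, and that $\gamma^\pm$ are continuous over this set.

Over a given $z\notin\Sigma$, the two lifts agree everywhere or nowhere. Each alternative is an open condition on $z$. Let $W$ be the set of $z\in Z_0\setminus\Sigma$ over which they agree nowhere. Then $W$ is open, and its boundary in $Z_0$ lies in $\Sigma$.

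**The two lifts coincide.** We use the drop theorem of Daneš [6]: if $A$ is a closed subset of a Banach space, $C$ is a closed ball at positive distance from $A$, and $a\in A$, then some $z_0\in A\cap\operatorname{conv}(\{a\}\cup C)$ satisfies
$$A\cap\operatorname{conv}(\{z_0\}\cup C)=\{z_0\}.$$

Suppose that $z_1\in W$. Apply this theorem in $Z$, with $A=Z\setminus W$, $a=0$, and a ball $C$ of small radius $\delta$ about $z_1$. The resulting point $z_0$ lies in $Z_0$ and on the boundary of $W$. Hence $F(b)=z_0+s_0v$ for some $b\in B_0$. With $k=z_1-z_0$,

$$z_0+tk'\in W\qquad(0<t\le1,\ k'\in Z,\ \|k'-k\|\le\delta). \tag{2.6}$$

Choose $\mu>0$ with $\mu\|k\|\le\kappa$. Let $\Pi$ be the polygonal path with successive vertices
$$F'(b)e,\qquad v+\mu k,\qquad -v+\mu k,\qquad -F'(b)e.$$
For $w\in\Pi$ put $p_t(w)=b+tF'(b)^{-1}w$. Since $\Pi$ is compact,
$$F(p_t(w))=F(b)+tw+o(t)\quad\text{uniformly on }\Pi.$$

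Fix a small $t>0$. The first edge of $\Pi$ lies within distance $\kappa$ of $v$, so $F\circ p_t$ maps it into $K_b^+$. Similarly, it maps the last edge into $K_b^-$. By (2.6), it maps the middle edge into $W+(-\rho,\rho)v$.

The path $p_t$ starts at $b+te=g^+(F(b+te))$. By Lemma 2.4(iii), $p_t=g^+\circ F\circ p_t$ on the first edge. By (2.5) and the same lemma, $p_t=\gamma^+\circ F\circ p_t$ on the middle edge. Starting instead from the endpoint $b-te$, we find $p_t=\gamma^-\circ F\circ p_t$ on the middle edge. This contradicts the definition of $W$. Hence $W=\emptyset$.

**Injectivity.** On $Q=Z_0+(-\rho,\rho)v$ we now define a right inverse $g$ of $F$. Over $Z_0\setminus\Sigma$, let $g=\gamma^+=\gamma^-$. Over $\Sigma$, let $g$ equal $\gamma^+$ above $F(b)$, $b$ at $F(b)$, and $\gamma^-$ below $F(b)$.

The map $g$ is $\beta$-Lipschitz on vertical segments. It equals $g^\pm$ on $Q\cap\Omega^\pm$, so it is continuous off $F(B_0)$. If $y$ is at a small distance $d>0$ from $F(b)\in Q$, with $b\in B_0$, then $y+(d/\kappa)v\in K_b^+\cap Q$. Thus (2.3) gives $\|g(y)-b\|=O(d)$. Hence $g$ is continuous on $Q$.

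Let $M$ be the set of $x\in U(0,r)\cap F^{-1}(Q)$ with $g(F(x))=x$. It is relatively closed, and it contains a neighborhood of each of its regular points. Fix $t_1>0$ so small that $[0,t_1]e\subseteq U(0,r)\cap F^{-1}(Q)$ and $t_1e\in M$. This is possible by (2.3).

If $x$ is close to $0$, then $x+[0,t_1]e\subseteq U(0,r)\cap F^{-1}(Q)$ and $x+t_1e\in M$. Let $t_0\ge0$ be the least number with $x+[t_0,t_1]e\subseteq M$, and suppose that $t_0>0$. If $x+t_0e$ is regular, $M$ contains a neighborhood of it. If $x+t_0e=b\in B_0$, then $b-te\in M$ for small $t>0$, by (2.3). Both cases contradict the minimality of $t_0$.

Therefore $x\in M$. So $F$ is injective near $0$, contrary to $0\in B$. $\square$

By a *cone with vertex $x$* we mean a set $\bigcup_{0<t<\tau}U(x+te,ct)$ with $\tau>0$, $\|e\|=1$ and $0<c<1$. The next lemma uses category arguments familiar from the theory of functions continuous on lines; see [3], [17].

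**Lemma 2.5.** *Let $X$ be separable.*

(i) *If each point of $S\subseteq X$ is the vertex of a cone disjoint from $S$, then $S$ is covered by countably many Lipschitz hypersurfaces.*

(ii) *Let $N_1\subseteq N_2\subseteq\cdots$ be Borel subsets of $U(x,r)$ whose intersections with every line are closed relative to $U(x,r)$. Suppose that for every $h\in X$ some $N_j$ contains $x+th$ for all small $t>0$. Then some $N_j$ contains a cone with vertex $x$.*

*Proof.* (i) After shrinking the cones, we may take their parameters $(e,c,\tau)$ from a countable set. Split $S$ into countably many pieces, each with common parameters and diameter less than $(1-c)\tau$. No difference of two points of a piece lies in $\bigcup_{t>0}U(te,ct)$. Writing $X=Z\oplus\mathbb Re$, we see that the piece is the graph of a $1/c$-Lipschitz function on a subset of $Z$. This function has a Lipschitz extension to $Z$.

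(ii) The Borel sets
$$E_j=\{h\in U(0,r):x+th\in N_j\text{ for all rational }t\in(0,1/j]\}$$
cover $U(0,r)$. Hence some $E_j$ is residual in an open ball $O\subseteq U(0,r)$. For rational $t\in(0,1/j]$, the set $N_j$ is then residual in $x+tO$.

Let $U(y,\delta)\subseteq x+tO$. For each integer $i\ge1$, the vectors $k\in U(0,\delta)$ with $y+k/i\notin N_j$ form a meager set. So there is a $k$ with $y+k/i\in N_j$ for all $i$, and therefore $y\in N_j$. Thus $N_j$ contains all these balls $x+tO$, and their union contains a cone with vertex $x$. $\square$

For each $u$, the map $y\mapsto F'(y)u$ is locally a pointwise limit of continuous maps. This, with separability, shows that the sets to which we apply (ii) are Borel.

*Proof of Theorem 2.2.* **The separable case.** Fix $x\in D$, and choose $r,L$ with $\|F'\|\le L$ on $U(x,r)\subseteq D$. Put $A=F'(x)$ and
$$N_j=\{y\in U(x,r):\ \nu((1-s)A+sF'(y))\ge1/j\ \text{ for all }s\in[0,1]\}.$$
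By strong hemicontinuity and (H), Lemma 2.5(ii) applies. So some $N_j$ contains a cone $C$ with vertex $x$.

Consider $F_s=(1-s)A+sF$ on $C$. We use the method of continuity [9, Theorem 5.2]: if a segment of operators is uniformly bounded below and one of them is onto, then all are onto. It shows that every $F_s$ satisfies (A) on $C$, with $\beta$ replaced by $j$.

If $F_s$ is locally injective on $C$, Lemma 2.4(ii) gives
$$\|F_s(y)-F_s(y')\|\ge\|y-y'\|/j$$
near each point of $C$. Since $F-A$ is $2L$-Lipschitz, $F_{s'}$ is then locally injective on $C$ whenever $|s'-s|<1/(2Lj)$. Starting from $F_0=A$, we reach $F_1=F$ in finitely many steps. Hence $C\cap B=\emptyset$.

By Lemma 2.5(i) and Theorem 2.3, $B=\emptyset$.

**The general case.** Suppose that $x_0\in B$, and replace $D$ by a ball about $x_0$. Choose $x_n\ne x_n'$ tending to $x_0$ with $F(x_n)=F(x_n')$. A countable closing-off argument gives a separable closed subspace $X_0$ that contains all these points and satisfies
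$$F(D\cap X_0)\subseteq Y_0:=F'(x_0)X_0.$$

For $x\in D\cap X_0$, the operator $F'(x)|_{X_0}$ maps into $Y_0$ and is bounded below by $1/\beta$. By (H) and the method of continuity, its being onto $Y_0$ is a locally constant property along each line in $X_0$. It is onto at $x_0$, and hence at every point of $D\cap X_0$. So the restriction of $F$ satisfies all the hypotheses, and the separable case gives a contradiction.

**Proof of (a) and (b).** Since $B=\emptyset$, Lemma 2.4(iv) provides $g$. Lemma 2.4(iii) gives $g\circ F=\mathrm{id}$ on every ball about $x_0$ that $F$ maps into the domain of $g$. This proves the last assertion of (a) and, with $r=\infty$, part (b).

Finally, let $x=g(y)$ and $x_t=x+tF'(x)^{-1}k$. Then $F(x_t)=y+tk+o(t)$, and $g(F(x_t))=x_t$ for small $t$. Since $g$ is Lipschitz, $g(y+tk)=x_t+o(t)$. $\square$

## 3. Semilocal convergence analysis of (NLM)

Write $\Phi=F+G$. For separable $X$, we select the parameters in (1.2) as follows. Fix $\sigma\in(0,1)$ and a sequence $(h_n,\lambda_n)$ dense in $X\times(0,1)$. At step $n$, try first $(z_n,s_n)=(x_n,1)$. Then try $(z_n,s_n)=(x_n+h_n,\lambda_n)$, provided that $x_n+h_n\in D$. Accept the first trial satisfying

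$$\|\Phi(x_{n+1})\|\le(1-\sigma s_n)\|\Phi(x_n)\|. \tag{3.1}$$

If neither does, put $s_n=0$ and $x_{n+1}=x_n$.

**Theorem 3.1.** *Let $F$ satisfy the hypotheses of Theorem 2.2 on $D=U(x_0,r)$, where $0<r\le\infty$. Let $G$ be $\varepsilon$-Lipschitz on $D$, and assume*

$$\beta\varepsilon<1,\qquad \frac{\eta}{1-\beta\varepsilon}<r,\qquad\text{where }\eta=\beta\|\Phi(x_0)\|. \tag{3.2}$$

(a) *Equation (1.1) has a solution $x^*$ with $\|x^*-x_0\|\le\eta/(1-\beta\varepsilon)$. If $\|F'\|\le L$ on $D$, there is no other solution in $U(x_0,r/(\beta L))$. If $r=\infty$, the solution is unique in $X$.*

(b) *Let $X$ be separable, and choose $\sigma<1-\beta\varepsilon$ with $\eta/\sigma<r$. Then (NLM) is well defined, remains in $D$, and converges to a solution $\bar x$ of (1.1), with*
$$\|x_n-\bar x\|\le\frac\beta\sigma\|\Phi(x_n)\|.$$

(c) *Suppose in addition that $r=\infty$ and that $F'$ is norm hemicontinuous. There is a set $E\subseteq Y$, covered by countably many Lipschitz hypersurfaces, with the following property. If $G\equiv-y$ and $y\notin E$, then from every starting point (NLM) eventually coincides with Newton's method and converges superlinearly.*

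*Proof.* **Existence and uniqueness.** Let $g$ be as in Theorem 2.2. The map $y\mapsto-G(g(y))$ is a $\beta\varepsilon$-contraction on $U(F(x_0),r/\beta)$, and it moves the center by $\eta/\beta$. By (3.2), it has a unique fixed point $y^*$, and
$$\|y^*-F(x_0)\|\le\frac{\eta}{\beta(1-\beta\varepsilon)}.$$
Put $x^*=g(y^*)$. If $x$ is a solution with $g(F(x))=x$, then $F(x)$ is a fixed point, so $x=x^*$. This proves (a).

**Convergence.** By (1.2) and (3.1),
$$\|x_{n+1}-x_n\|\le\beta s_n\|\Phi(x_n)\|\le\frac\beta\sigma\bigl(\|\Phi(x_n)\|-\|\Phi(x_{n+1})\|\bigr).$$
By induction, all iterates and trial iterates lie within $\eta/\sigma$ of $x_0$. Moreover, $x_n$ converges to some $\bar x\in D$, with the stated estimate.

Suppose that $w=\Phi(\bar x)\neq0$. Put $d=-F'(\bar x)^{-1}w$ and $\omega=(1-\beta\varepsilon-\sigma)\|w\|/4$. Let $\Phi$ be $L'$-Lipschitz near $\bar x$. For a sufficiently small $s_*>0$,
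$$\|\Phi(\bar x+sd)\|\le(1-\sigma s)\|w\|-3\omega s\qquad(0<s\le2s_*).$$
By Lemma 2.5(ii), there is a nonempty open set $O\subseteq D$ on which $\|(F'(z)-F'(\bar x))d\|\le\omega/(\beta L')$. For $z\in O$ we then have
$$\|F'(z)^{-1}w+d\|\le\omega/L'.$$

Consequently, for all large $n$, every trial with $z_n\in O$ and $s_n\in(s_*,2s_*)$ satisfies (3.1). By density, $x_n+h_n\in O$ and $\lambda_n\in(s_*,2s_*)$ for infinitely many $n$. Thus the residual is reduced infinitely often by a factor at most $1-\sigma s_*$. This contradicts $w\ne0$ and proves (b).

**Superlinear convergence.** Let
$$S_j=\Bigl\{x:\ \lim_{\delta\downarrow0}\operatorname{diam}F'(U(x,\delta))>2/j\Bigr\}.$$
By Lemma 2.5(ii), every $x$ is the vertex of a cone on which $\|F'(\cdot)-F'(x)\|\le1/j$. This cone misses $S_j$. By Lemma 2.4(i) and Gateaux differentiability, its image contains a cone with vertex $F(x)$. Since $F$ is injective, the latter cone misses $F(S_j)$. By Lemma 2.5(i), $E=\bigcup_jF(S_j)$ is covered by countably many Lipschitz hypersurfaces.

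If $y\notin E$, then $F'$ is norm continuous at $x^*=F^{-1}(y)$. A full Newton step from $x$ near $x^*$ then has error $o(\|x-x^*\|)$ and residual $o(\|F(x)-y\|)$. So it is eventually always accepted. $\square$

**Remark 3.2.** The condition corresponding to $\beta\varepsilon<1$ in [2, Theorem 3.3] is $\beta_0(\varepsilon_F+\varepsilon)<1$. There $\beta_0$ bounds the inverses and $\varepsilon_F$ bounds the oscillation of $F'$ on the ball. For a norm hemicontinuous derivative, Theorem 3.1 removes $\varepsilon_F$ altogether. The price is a smaller uniqueness ball when $r<\infty$, and damping. Part (b) asserts no rate of convergence.

If $G$ has divided differences of oscillation at most $\varepsilon_1$, as in [2, Theorem 2.2], one can transfer the linear operator $[z_0,z_{-1};G]$ from $G$ to $F$. The remaining part of $G$ is $\varepsilon_1$-Lipschitz.

## 4. Applications

We begin with two ways to verify (H). The second uses collective compactness in the sense of Anselone [1].

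**Lemma 4.1.** *Assume (A), and let $F'$ be strongly hemicontinuous. Then (H) holds if, for each $x\in D$ and $h\in X$, at least one of the following is true:*

(i) $\displaystyle\limsup_{t\downarrow0}\|F'(x+th)-F'(x)\|<2/\beta$;

(ii) *the set $\{(F'(x+th)-F'(x))u:\ 0<t<\delta,\ \|u\|\le1\}$ is relatively compact for some $\delta>0$.*

*Proof.* In case (i), choose $\theta<2/\beta$ larger than the upper limit. For small $t$, each operator in (H) is within $\theta/2$ of $F'(x)$ or of $F'(x+th)$. It is therefore bounded below by $1/\beta-\theta/2>0$.

In case (ii), suppose that (H) fails. There are then $t_n\downarrow0$, $s_n\in[0,1]$ and unit vectors $u_n$ with
$$F'(x)u_n+s_nC_nu_n\to0,\qquad C_n=F'(x+t_nh)-F'(x).$$
By compactness and the invertibility of $F'(x)$, a subsequence of $u_n$ converges to a unit vector $u$. Strong hemicontinuity gives $C_nu_n\to0$ along this subsequence. Thus $F'(x)u=0$, which is impossible. $\square$

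The next two examples show that our hypotheses imply neither Fréchet differentiability nor the invertibility of convex combinations of nearby derivatives.

**Example 4.2.** Let $q\in C^1(\mathbb R)$, with $q'$ bounded and nonconstant. On $L^1[a,b]$ define
$$F(y)(x)=y(x)+\int_a^xq(y(s))\,ds.$$
By dominated convergence, $F$ has a bounded, strongly hemicontinuous Gateaux derivative. Every convex combination of its values has the form $u\mapsto u+\int_a^{\,\cdot}ku$, with $|k|\le\|q'\|_\infty$. The Neumann series bounds the inverses by $\exp((b-a)\|q'\|_\infty)$. Hence (A) and (H) hold on every interval.

The operator is nowhere Fréchet differentiable. Indeed, $q$ is not affine. So for each $y$ there are a rational $c\ne0$, numbers $\delta>0$ and $b'<b$, and a set $S\subseteq[a,b']$ of positive measure on which
$$q(y+c)-q(y)-cq'(y)$$
has constant sign and modulus at least $\delta$. For $S'\subseteq S$, the increment $c\mathbf 1_{S'}$ has norm $|c||S'|$, while its remainder has norm at least $\delta(b-b')|S'|$. Now let $|S'|\to0$.

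The exponent $1$ matters here. On $L^p$ with $1<p<\infty$, Hölder's inequality and dominated convergence show that $F'$ is norm continuous. Thus Lemma 3.2 of [2], which asserts nowhere Fréchet differentiability for $1<p<2$, does not hold as stated.

**Example 4.3.** On $\ell_2$, let $f(x)=R(\pi\chi(\|x\|^2))x$. Here $R(\alpha)$ rotates the first two coordinates by the angle $\alpha$, and $\chi$ is smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Put $a_n=2^{-n}e_n$ and $r_n=2^{-n}/4$. Define
$$F(x)=a_n+r_nf((x-a_n)/r_n)\quad\text{on }U(a_n,r_n),$$
and $F(x)=x$ elsewhere.

The map $F$ is smooth off $0$, and a line through $0$ meets at most one of these disjoint balls. So (A) holds and $F'$ is norm hemicontinuous. However, $F$ is not Fréchet differentiable at $0$, and $F'(a_n)e_1=-F'(0)e_1$. Thus the derivative is not jointly continuous, and $\frac12(F'(a_n)+F'(0))$ is singular for every $n$.

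We now show that (H) cannot be omitted, and that the constant in Lemma 4.1(i) is the best possible for Theorem 2.2. The construction uses Nash's twists [14].

**Theorem 4.4.** *For every $\delta>0$ there is a Gateaux differentiable $F:\ell_2\to\ell_2$ that is injective on no nonempty open set, although $x\mapsto F'(x)u$ is continuous for every $u$, every $F'(x)$ is bijective, and*
$$\|F'(x)\|\le1+\delta,\qquad\|F'(x)^{-1}\|\le1+\delta.$$
*In particular, with $\beta=1+\delta$, we have $\|F'(x)-F'(y)\|\le2(1+\delta)^2/\beta$ for all $x,y$.*

*Proof.* Fix a small $\theta>0$, and put $c=(1+\theta^2)^{-1/2}$, $H_0=\mathbb R$ and $k_0=1$. Suppose that $k_{n-1}$ is a smooth unit vector field, with bounded derivative, on the Euclidean space $H_0\oplus\cdots\oplus H_{n-1}$.

Choose unit vectors $a_1,\dots,a_J$ in this space and smooth functions $\chi_j$ on its unit sphere, with $\sum\chi_j^2=1$ and $\chi_j$ supported within $2^{-n-1}$ of $a_j$. Let $H_n=\mathbb C^J$, regarded as a real space, and set
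$$\varphi_n(x)=\frac\theta\lambda\Bigl(\chi_j(k_{n-1}(x))e^{i\lambda\langle a_j,x\rangle}\Bigr)_{j=1}^J,\qquad w_n=\frac{i\lambda}{\theta}\varphi_n.$$
Then $\|w_n\|=1$. For large $\lambda$, differentiation gives

$$\|\varphi_n\|\le2^{-n},\qquad\bigl\|\varphi_n'(x)u-\theta\langle k_{n-1}(x),u\rangle w_n(x)\bigr\|\le\theta2^{-n}\|u\|. \tag{4.1}$$

Continue the induction with $k_n=c(k_{n-1}-\theta w_n)$.

The Hilbert sums $X=\bigoplus_{n\ge0}H_n$ and $Y=\bigoplus_{n\ge1}H_n$ are both isometric to $\ell_2$. Define $F:X\to Y$ by
$$F(x)_n=x_n+\varphi_n(x_0,\dots,x_{n-1}),\qquad n\ge1.$$
The $j$th block of $k_n$ has norm at most $c^{n-j}$. Therefore
$$|\langle k_n(x),u\rangle|\le\sum_{j\le n}c^{n-j}\|u_j\|,$$
and the right side is square summable in $n$ and independent of $x$. By (4.1), the series of coordinate derivatives in the direction $u$ converges in $Y$ uniformly in $x$. Hence $F$ is Gateaux differentiable and $F'(x)u$ is continuous in $x$. Also $\|F'(x)-S(x)\|\le\theta$, where
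$$(S(x)u)_n=u_n+\theta\langle k_{n-1},u\rangle w_n.$$

Put $f_n=c(w_n+\theta k_{n-1})$. The pair $(f_n,k_n)$ is a rotation of the orthonormal pair $(w_n,k_{n-1})$. So $f_1,\dots,f_n,k_n$ form an orthonormal basis of $\operatorname{span}\{k_0,w_1,\dots,w_n\}$. Since $k_n\to0$ weakly, the $f_n$ form an orthonormal basis of the closed span of $k_0,w_1,w_2,\dots$.

The operator $S(x)$ sends $f_n$ to $w_n/c$, and it is the identity on the orthogonal complement of that span. It is therefore bijective, with
$$\|u\|\le\|S(x)u\|\le\|u\|/c.$$
For small $\theta$ this gives the required properties of $F'$.

Finally, fix $y\in Y$. For every $x_0\in\mathbb R$, the recursion $x_n=y_n-\varphi_n(x_0,\dots,x_{n-1})$ gives a solution of $F(x)=y$. By (4.1), this solution belongs to $X$ and depends continuously on $x_0$. Thus every point lies on an injective curve along which $F$ is constant. $\square$

The local boundedness of $F'$ cannot be omitted either, even in the plane.

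**Example 4.5.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On the unit disc, put $F(0)=0$ and
$$F(re^{i\vartheta})=re^{i\Theta},\qquad\Theta=\vartheta+2\pi\chi\Bigl(\frac{\vartheta-r}{r^2}\Bigr),\qquad-\pi<\vartheta\le\pi.$$
This map is continuous, is smooth off $0$, and equals the identity outside the cusp $r\le\vartheta\le r+r^2$. Each ray from $0$ initially avoids the cusp. So $F'(0)=I$, and $F'$ is norm hemicontinuous.

In polar orthonormal frames, $F'$ has rows $(1,0)$ and $(r\Theta_r,\Theta_\vartheta)$. Since $\Theta_\vartheta\ge1$ and $|r\Theta_r|\le3\Theta_\vartheta$, the inverses are uniformly bounded. Nevertheless, $F$ covers every circle about $0$ twice.
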